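# EXPONENTIALLY MANY LOCAL MINIMIZERS OF THE ROTATING GROSS–PITAEVSKII ENERGY IN A THREE-DIMENSIONAL ANISOTROPIC HARMONIC PLUS QUARTIC TRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for rotating Bose–Einstein condensates often stop at different states of almost equal energy. We prove that the Gross–Pitaevskii energy itself can have exponentially many such states. We consider the three-dimensional harmonic plus quartic trap with a repulsive, anisotropic harmonic part in the plane of rotation. The anisotropy must avoid a discrete set and may be arbitrarily weak. Let $N=\Omega R^2$, where $\Omega$ is the rotational speed and $R$ is the radius of the ring formed by the trap. For every large $N$, in a suitable strongly interacting and elongated regime, the energy has at least $4^{cN}$ local minimizers. All but an exponentially small fraction of those we construct are not ground states. Their excess energies can be made arbitrarily small relative to both the ground state energy and the barriers between them. The proof reduces the problem to a one-dimensional energy for an integer winding number. Each unit jump of this number forces a vortex line through one of two opposite sides of the condensate, and the sides can be chosen independently.

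**Key words.** Bose–Einstein condensation, Gross–Pitaevskii energy, local minimizers, ground states, vortex lines

**MSC codes.** 35Q55, 35Q56, 49J45, 65K10

## 1. Introduction

A rotating Bose–Einstein condensate (BEC) at very low temperature is described by a wave function $\phi$ with $\|\phi\|_{L^2}=1$. Its ground states are the global minimizers, under this constraint, of

$$
E(\phi)=\int_{\mathbb R^3}\Big[\tfrac12|\nabla\phi|^2+V|\phi|^2+\tfrac\eta2|\phi|^4-\Omega\,\bar\phi L_z\phi\Big],\qquad L_z=i(y\partial_x-x\partial_y). \tag{1.1}
$$

A standard test potential is the harmonic plus quartic trap

$$
V=(1-\alpha)(\gamma_x^2x^2+\gamma_y^2y^2)+\tfrac\kappa4(x^2+y^2)^2+\gamma_z^2z^2. \tag{1.2}
$$

Preconditioned conjugate gradient methods [4, 18] minimize (1.1) efficiently, and sharp local rates are known for preconditioned gradient methods [8]. These results do not say which minimizer is found. In [18], Zhang and Xue observe that changing only the preconditioner can change the final state. Several pairs of final energies in their tables agree to five or more digits, and neither preconditioner always gives the lower one. Their convergence theorem guarantees a ground state only from an initial energy below the second lowest critical value. This raises the question of how many local minimizers there are near the ground state energy.

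Many metastable vortex patterns have been found numerically, for example by Campbell and Ziff [6]. The rigorous constructions known to us are of two kinds. In two dimensions there are branches of local minimizers indexed by the number of vortices [7, 17]. In three dimensions, local minimizers arise from locally minimizing curves of a line energy, both for the Ginzburg–Landau functional [16] and for rotating condensates [11]. The second approach goes back to Kohn and Sternberg [13]. It gives exponentially many states if the geometry is designed with many pinning sites, but (1.2) has at most two isolated wells. We know of no earlier exponential lower bound for this trap.

In this paper we prove such a bound for $\alpha>1$ and $\gamma_x\ne\gamma_y$, excluding a discrete set of ratios $\gamma_x/\gamma_y$. We choose the other parameters so that the condensate is a long hollow tube whose wall is thinnest on two opposite sides. As in [1, 2], rotation produces a quantized circulation around the hole. The preferred circulation depends on the cross section, so it changes many times along the tube. At each change a vortex line must cross the wall, and it can do so on either side. This resembles the free polarity of semifluxons in Josephson junctions [10], except that here the condensate selects the sites itself.

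Section 2 states the theorem and rescales the problem. Sections 3 and 4 study the energy of a cross section and the resulting one-dimensional problem. Matching lower and upper bounds are proved in sections 5 and 6. We prove the theorem in section 7 and discuss its scope in section 8. Two technical proofs are in the appendix.

## 2. Problem description and scaling

### 2.1. The main result

The energy space is $X=\{\phi\in H^1(\mathbb R^3;\mathbb C):(x^2+y^2+|z|)\phi\in L^2\}$. It embeds compactly in $L^2\cap L^4$. Local minimizers and paths are taken on the $L^2$ unit sphere, with the topology of $X$. We write $E_g$ for the minimum of $E$.

For $\alpha>1$, the restriction of $V$ to the $y$-axis is smallest at $y=\pm R$, where $R^2=2(\alpha-1)\gamma_y^2/\kappa$. Rigid rotation has circulation $2\pi\Omega R^2$ on the circle of radius $R$, so $\Omega R^2$ is the natural count of circulation quanta.

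**THEOREM 2.1.** *There is a set $\mathcal A\subset(1,\infty)$, without accumulation points in $[1,\infty)$, with the following property. Let $\alpha>1$ and $a=\gamma_x^2/\gamma_y^2\in(1,\infty)\setminus\mathcal A$. Then there is $c=c(a)>0$ such that, for every $N\ge1/c$ and $\delta\in(0,1)$, one can choose $\kappa,\gamma_z,\eta,\Omega>0$ with $\Omega R^2=N$, an integer $k\ge cN$, and $\Delta>0$ for which the following hold.*

(i) *$E$ has $4^k$ local minimizers $\phi_\sigma$, $\sigma\in\{\pm1\}^{2k}$, no two of which differ by a constant phase.*

(ii) *$E(\phi_\sigma)-E_g\le\delta\min\{\Delta,|E_g|\}$ for every $\sigma$.*

(iii) *Every path joining two different $\phi_\sigma$ reaches the energy $E_g+\Delta$.*

(iv) *For all but at most $2^k$ values of $\sigma$, every path from $\phi_\sigma$ to a ground state reaches the energy $E_g+\Delta$. In particular, these $\phi_\sigma$ are not ground states.*

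The case $\gamma_x<\gamma_y$ follows by a rotation through $\pi/2$.

### 2.2. Scaling

We use cylindrical coordinates $(r,\theta,z)$. The constants $\mu_0\in(-\frac14,0)$ and $K>0$ will be fixed in sections 3 and 4, and then $\varepsilon$ will tend to zero. Generic constants $C$ are independent of $\varepsilon$. Put

$$
\omega=2N,\quad A=\omega(-y,x,0),\quad \nabla_A=\nabla-iA,\quad \Lambda=|\log\varepsilon|,\quad L=K\Lambda,
$$

$$
p_\mu(x,y)=\mu+ax^2+y^2-r^4,\qquad \mu(\zeta)=\mu_0-\zeta^2,
$$

and let $\rho(x,y,z)=p_{\mu(z/L)}(x,y)$ and $\rho_\varepsilon=\rho+\varepsilon^2\omega^2r^2$. Define

$$
G_\varepsilon(\psi)=\int_{\mathbb R^3}\tfrac12|\nabla_A\psi|^2+\frac{|\psi|^4-2\rho_\varepsilon|\psi|^2}{4\varepsilon^2}.
$$

For small $\varepsilon$, this functional has a nonzero minimizer $\psi_\varepsilon$ on $X$. Let $M=\|\psi_\varepsilon\|_{L^2}^2$, and define $\ell$ and the physical parameters by

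$$
(\alpha-1)\gamma_y^2\ell^4=\frac{\kappa\ell^6}4=\gamma_z^2L^2\ell^4=\frac{\eta}{\ell M}=\frac1{2\varepsilon^2},\qquad \Omega\ell^2=\omega. \tag{2.1}
$$

Then $R^2=\ell^2/2$, so $\Omega R^2=N$. If $\|\psi\|_{L^2}^2=M$ and $\phi=(\ell^3M)^{-1/2}\psi(\cdot/\ell)$, a change of variables gives

$$
\ell^2M\,E(\phi)=G_\varepsilon(\psi)+\frac{\mu_0M}{2\varepsilon^2}. \tag{2.2}
$$

It therefore suffices to study $G_\varepsilon$ at mass $M$. By the choice of $M$, every ground state corresponds to an unconstrained minimizer of $G_\varepsilon$.

Let $f$ be a positive minimizer of the functional obtained by replacing $\nabla_A$ with $\nabla$ in $G_\varepsilon$. It is smooth and satisfies

$$
\varepsilon^2\Delta f=(f^2-\rho_\varepsilon)f. \tag{2.3}
$$

Following Lassoued and Mironescu [14], write $\psi=fu$. Integration by parts using (2.3) gives

$$
G_\varepsilon(fu)=F_\varepsilon(u)-\int\frac{f^4}{4\varepsilon^2},\qquad
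F_\varepsilon(u)=\int\tfrac12f^2|\nabla_Au|^2+\frac{f^4(1-|u|^2)^2}{4\varepsilon^2}. \tag{2.4}
$$

The computation is first made for $\psi\in C_c^\infty$. Its quadratic part shows that $\psi\mapsto f\nabla_Au$ is bounded from $X$ to $L^2$. Hence (2.4) holds on $X$, and the integrand of $F_\varepsilon$ depends continuously in $L^1$ on $\psi\in X$. We write $F_\varepsilon(u;U)$ for the integral over $U$, and call its second term the *potential term*.

Let $B_t=\{r^2+z^2/L^2\le t^2\}$. Fix $R_0>1$ such that $\rho_\varepsilon\le-1$ outside $B_{R_0-1}$ for small $\varepsilon$.

**LEMMA 2.2.** *For small $\varepsilon$ the following hold.*

(i) *$|f^2-\rho_+|\le C\sqrt\varepsilon$ on $B_{2R_0}$. Moreover, $f^2\le9\varepsilon$ at every point whose $\sqrt\varepsilon$-neighborhood lies in $\{\rho_\varepsilon\le0\}$.*

(ii) *$\int_{\mathbb R^3\setminus B_{R_0}}(f^2+|\psi_\varepsilon|^2)\le C\varepsilon^2L$.*

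(iii) *The function $f$ and all minimizers of $G_\varepsilon$ are even in $z$.*

*Proof.* See Appendix A. $\square$

## 3. The energy of a cross section

For $\mu<0$, let $D_\mu=\{p_\mu>0\}\subset\mathbb R^2$. Also set

$$
q_\mu(r)=\mu+r^2-r^4,\qquad J_\mu=\{r>0:q_\mu(r)>0\},
$$

so that

$$
p_\mu=q_\mu(r)+(a-1)x^2. \tag{3.1}
$$

If $-\frac14<\mu<0$, then $D_\mu$ is an annular domain containing every circle about the origin with radius in $J_\mu$. If $\mu\le-\frac14$, then $D_\mu$ is empty or consists of two simply connected components that avoid the $y$-axis.

The least kinetic energy at winding number $\nu$ is

$$
e(\nu,\mu)=\inf_{\chi\in H^1_{\rm loc}(D_\mu;\mathbb R)}\ \frac12\int_{D_\mu}p_\mu\,|\nu\nabla\theta+\nabla\chi-A|^2 .
$$

It is finite and nondecreasing in $\mu<0$. For $\mu\le-\frac14$ it is independent of $\nu$, because $\theta$ is then single valued on $D_\mu$.

**LEMMA 3.1.** *For $-\frac14<\mu<0$ and $a\ge1$,*

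$$
e(\nu,\mu)=\tfrac12b(\mu)\big(\nu-\omega h(\mu)\big)^2+\omega^2e_0(\mu), \tag{3.2}
$$

*where $b>0$, $h$, and $e_0$ are real analytic in $(\mu,a)$ and independent of $\nu,\omega$. The set $\mathcal A$ of those $a>1$ for which $h$ is constant in $\mu$ has no accumulation point in $[1,\infty)$.*

*Proof.* The number $2e$ is the squared distance from $\nu\nabla\theta-A$ to a linear subspace of a weighted $L^2$ space. It is thus a quadratic form in $(\nu,\omega)$. By (3.1) and the Cauchy–Schwarz inequality on circles, the coefficient of $\nu^2$ is at least $2\pi\int_{J_\mu}q_\mu\,dr/r>0$. This proves (3.2).

Put $w=a\cos^2\theta+\sin^2\theta$, and introduce $s\in(-1,1)$ by

$$
r^2=\tfrac w2+s\sqrt{\tfrac{w^2}4+\mu}.
$$

Then $p_\mu=(w^2/4+\mu)(1-s^2)$. In these coordinates, the integral defining $e$ is

$$
\iint(1-s^2)\,\xi^TH\xi\;ds\,d\theta,\qquad \xi=(\partial_s\chi,\ \partial_\theta\chi+\nu-\omega r^2)^T .
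$$

The matrix $H$ is positive definite and analytic in $(s,\theta,\mu,a)$, including at $s=\pm1$. The closure $\mathcal G$ of the gradients in $L^2((1-s^2)\,ds\,d\theta)$ does not depend on $(\mu,a)$. Multiplication by $H$, followed by orthogonal projection onto $\mathcal G$, is an analytic family of coercive operators on $\mathcal G$. Its inverse is analytic, and therefore so is the minimum.

For $a=1$, the cross term involving $\nabla\chi$ integrates to zero, so constant $\chi$ is optimal. Hence

$$
h(\mu)=\frac{\int(\mu+t-t^2)_+\,dt}{\int(\mu+t-t^2)_+\,t^{-1}dt}.
$$

This tends to $\frac12$ as $\mu\downarrow-\frac14$ and to $\frac13$ as $\mu\uparrow0$. Choose $\mu',\mu''$ at which its values differ. The function $a\mapsto h(\mu')-h(\mu'')$ is analytic on $[1,\infty)$, nonzero at $a=1$, and zero on $\mathcal A$. $\square$

From now on, fix $a\in(1,\infty)\setminus\mathcal A$. Choose $-\frac14<\mu_1<\mu_2<\mu_0<0$ so that $h$ is strictly monotone on $[\mu_1,\mu_2]$, and put $c=\frac12|h(\mu_1)-h(\mu_2)|$.

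For $N\ge1/c$, the values of $\omega h$ on this interval include $k+1$ consecutive integers, with $k\ge4cN-2\ge cN$. We obtain points $0<t_0<\dots<t_k$ such that

$$
\mu(t_j)\in[\mu_1,\mu_2],\qquad \nu_j:=\omega h(\mu(t_j))\in\mathbb Z,\qquad|\nu_j-\nu_{j-1}|=1.
$$

Define the $2k$ *windows* $W_j=[t_{j-1},t_j]$ and $W_{-j}=-W_j$, for $1\le j\le k$.

## 4. The reduced energy

The cross section at height $z=L\zeta$ is annular exactly when $\zeta\in I=(-\zeta_*,\zeta_*)$, where $\zeta_*^2=\mu_0+\frac14$. For such $\zeta$, put

$$
\tau(\zeta)=\pi\int_{J_{\mu(\zeta)}}q_{\mu(\zeta)}(r)\,dr .
$$

This will be the cost of one vortex line, in units of $\Lambda$. It decreases to zero as $|\zeta|\uparrow\zeta_*$.

Let $\mathcal M$ consist of the piecewise constant functions $m:I\to\mathbb Z$ with finitely many jumps in each compact subinterval. We extend them by zero outside $I$ and denote their jumps by $[m]$. Define a measure on $\mathbb R$ and its total mass by

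$$
\Phi_m=K\,e\big(m(\zeta),\mu(\zeta)\big)\,d\zeta+\sum_{\zeta\in I}\tau(\zeta)\,|[m](\zeta)|\,\delta_\zeta,\qquad \Phi(m)=\Phi_m(\mathbb R).
$$

Let $\Phi_*=\inf_{\mathcal M}\Phi$. If $\Phi(m)<\infty$, then

$$
\Phi\big(m\mathbf 1_{(-t,t)}\big)\to\Phi(m)\qquad\text{as }t\uparrow\zeta_*. \tag{4.1}
$$

Indeed, the new jump at $t$ costs at most $\tau(t)|m(0+)|+\sum_{0<\zeta<t}\tau(t)|[m](\zeta)|$. This tends to zero by dominated convergence, since $\tau(t)\le\tau(\zeta)$. The same holds at $-t$, and $e(0,\mu(\zeta))$ is bounded.

**LEMMA 4.1.** *If $K$ is large enough, every minimizer of $\Phi$ has exactly one jump in each window. This jump has size one and lies in the interior of the window.*

*Proof.* By symmetry it suffices to treat the positive windows. Choose disjoint closed intervals $U_j\subset I$, centered at $t_j$, on which $|\omega h-\nu_j|\le\frac14$. By (3.2),

$$
e(\nu,\mu(\zeta))\ge e(\nu_j,\mu(\zeta))+b_0\qquad(\zeta\in U_j,\ \nu\in\mathbb Z\setminus\{\nu_j\}) \tag{4.2}
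$$

for some $b_0>0$. Put $\delta_0=\frac12b_0\min_j|U_j|$ and

$$
Y(m)=\int_I\Big(e(m(\zeta),\mu(\zeta))-\min_{\nu\in\mathbb Z}e(\nu,\mu(\zeta))\Big)d\zeta .
$$

Since $b$ and $h$ are continuous, there is $m_0\in\mathcal M$, compactly supported in $I$, with $Y(m_0)<\delta_0/2$. Take $K$ so large that the total cost of the jumps of $m_0$ is below $K\delta_0/2$.

A minimizer $m$ then satisfies $Y(m)<\delta_0$. By (4.2), it equals $\nu_j$ on a set of positive measure in each half of $U_j$. It must equal $\nu_j$ between these sets, since otherwise replacing it there by $\nu_j$ would lower $\Phi$. Thus $m=\nu_j$ near $t_j$.

On $W_j$, the function $\omega h$ moves monotonically from $\nu_{j-1}$ to $\nu_j$. Truncation shows that $m$ takes only these two values there. The value $\nu_{j-1}$ has the smaller $e$ to the left of some point of $W_j$, and $\nu_j$ has the smaller $e$ to its right. If $m$ had three or more jumps in $W_j$, there would be two adjacent intervals, bounded by jumps, on which it equals first $\nu_j$ and then $\nu_{j-1}$. On one of them it would take the worse value throughout. Switching that value would lower the integral and remove two jumps, a contradiction. $\square$

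We fix such a $K$ for the rest of the paper.

## 5. A lower bound for the energy

### 5.1. Vorticity and circulation

Let $j(u)=\operatorname{Im}(\bar u\nabla u)$ and

$$
GL_\varepsilon(u;U)=\int_U\tfrac12|\nabla u|^2+\frac{(1-|u|^2)^2}{4\varepsilon^2}.
$$

We use the following theorem of Jerrard and Soner [12]; see also [3]. One-dimensional currents act on vector fields, and $\|T\|$ denotes the mass measure of $T$.

**THEOREM 5.1.** *Let $U\subset\mathbb R^3$ be a bounded Lipschitz domain, and suppose that $GL_\varepsilon(u_\varepsilon;U)\le C\Lambda$ along a sequence $\varepsilon\to0$. Along a subsequence, $\operatorname{curl}j(u_\varepsilon)\to2\pi T$ in the norm dual to $C_c^{0,\gamma}(U)$, for every $\gamma\in(0,1]$. Here $T$ is an integer multiplicity rectifiable 1-current without boundary in $U$, and*

$$
\liminf\Lambda^{-1}GL_\varepsilon(u_\varepsilon;U')\ge\pi\|T\|(U')\qquad\text{for every open }U'\subset U.
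$$

On a set of bounded size where $\rho$ is bounded below by a positive constant, Lemma 2.2 gives $GL_\varepsilon\le C(F_\varepsilon+1)$. Thus Theorem 5.1 applies locally when $F_\varepsilon\le C\Lambda$.

Define the circulation by

$$
\Gamma(r,z)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Im}(\bar u\,\partial_\theta u)\,d\theta .
$$

For test functions $\varphi_1,\varphi_2$ of $(r,z)$, we have $\operatorname{curl}(\varphi_2e_r-\varphi_1e_z)=(\partial_r\varphi_1+\partial_z\varphi_2)e_\theta$. Therefore

$$
\iint\Gamma\,(\partial_r\varphi_1+\partial_z\varphi_2)\,dr\,dz=\frac1{2\pi}\int\operatorname{curl}j(u)\cdot(\varphi_2e_r-\varphi_1e_z). \tag{5.1}
$$

The length of the condensate diverges as $\varepsilon\to0$, so errors of size $o(1)$ per unit length cannot simply be added. The next lemma lets us work with exact integers instead.

**LEMMA 5.2.** *Let $I'\subset I$ be compact, and let $J'\Subset J''$ be open intervals with $J''\Subset J_{\mu(\zeta)}$ for all $\zeta\in I'$. For every $\delta'>0$ there is $\vartheta>0$ with the following property. If $\varepsilon\le\vartheta$, $z_0/L\in I'$, and*

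$$
F_\varepsilon\big(u;\{r\in J'',\ |z-z_0|<3\}\big)\le\vartheta\Lambda,
$$

*then there is an integer $n$ such that*

$$
\int_{z_0-2}^{z_0+2}\int_{J'}|\Gamma-n|\,dr\,dz\le\delta'.
$$

*Proof.* See Appendix A. $\square$

### 5.2. Passage to the reduced energy

Given $u_\varepsilon$, define a measure on $\mathbb R$ by $\lambda_\varepsilon(U)=\Lambda^{-1}F_\varepsilon(u_\varepsilon;\{z/L\in U\})$.

**PROPOSITION 5.3.** *Suppose that $F_\varepsilon(u_\varepsilon)\le C\Lambda$ along a sequence $\varepsilon\to0$. Along a subsequence, $\lambda_\varepsilon$ converges vaguely to a measure $\lambda$, and there is $m\in\mathcal M$ such that the following hold.*

(i) *$\lambda\ge\Phi_m$.*

(ii) *If $|[m](\zeta_0)|=1$ and $\lambda(\{\zeta_0\})=\tau(\zeta_0)$, then there are a sign $\sigma_0$ and heights $z_\varepsilon$, with $z_\varepsilon/L\to\zeta_0$, such that*

$$
\lim_{Z\to\infty}\ \liminf_{\varepsilon\to0}\ \Lambda^{-1}F_\varepsilon\big(u_\varepsilon;\{\sigma_0y>0,\ |z-z_\varepsilon|<Z\}\big)\ge\tau(\zeta_0).
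$$

*Assertion* (i) *also holds if the potential term of $F_\varepsilon$ is halved.*

*Proof.* The value of the positive constant in front of the potential term plays no role below, which accounts for the last statement. We pass to subsequences without relabeling. Fix $t<\zeta_*$ and an open interval $J\Subset J_{\mu(t)}$ containing $1/\sqrt2$.

*Step 1. The winding number changes at boundedly many places.* Take $\vartheta$ from Lemma 5.2 with $I'=[-t,t]$, $J'=J$, and $\delta'=|J|$. Call an integer $i\in[-Lt,Lt]$ *good* if $F_\varepsilon(u_\varepsilon;\{|z-i|<3\})\le\vartheta\Lambda$. For good $i$, the lemma gives an integer $n_\varepsilon(i)$, which is unique because the rectangle of integration has area $4|J|$. The rectangles for $i$ and $i+1$ overlap in area $3|J|>2\delta'$. Hence $n_\varepsilon(i)=n_\varepsilon(i+1)$ when both indices are good.

The number of remaining indices is bounded. Along a subsequence, they form finitely many groups of bounded diameter whose mutual distances tend to infinity. In each group choose an index $z_\varepsilon$. We may assume that $z_\varepsilon/L$ converges, and we disregard groups with limit $\pm t$.

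*Step 2. The cost of a group.* Consider a group with $z_\varepsilon/L\to\zeta$, and write $\mu=\mu(\zeta)$. Let $d_\varepsilon$ be the value of $n_\varepsilon$ just above the group minus its value just below. Translate $z_\varepsilon$ to zero. The translated energy densities, divided by $\Lambda$, converge vaguely to a finite measure $\tilde\lambda$ on $\mathbb R^3$.

Theorem 5.1 and an exhaustion give a limit current $T$ in $D_\mu\times\mathbb R$, with

$$
\pi p_\mu\|T\|\le\tilde\lambda. \tag{5.2}
$$

To obtain (5.2), apply the lower bound of that theorem on small balls. There $f^2\to p_\mu$ uniformly, the terms containing $A$ are $O(\sqrt\Lambda)$, and multiplying $\varepsilon$ by a constant changes $\Lambda$ only by $O(1)$.

Let $g\in C_c^\infty(J_\mu)$. For an integer $Z$, let $\xi_Z(z)$ be a smooth cutoff equal to one on $[-Z,Z]$, supported in $[-Z-1,Z+1]$, with $|\xi_Z'|\le2$. By (5.1),

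$$
\iint\Gamma_\varepsilon\,g\,\xi_Z'\,dr\,dz\to T(g\xi_Ze_r).
$$

Fix $\delta'<|J|$ and an interval $J'\Subset J_\mu$ containing $J$ and $\operatorname{supp}g$. Since $\tilde\lambda$ is finite, Lemma 5.2 applies at the heights $\pm Z$ when $Z$ is large and then $\varepsilon$ is small. By uniqueness, it returns the integers of Step 1. Hence

$$
\Big|\iint\Gamma_\varepsilon\,g\,\xi_Z'\,dr\,dz+d_\varepsilon\int g\,dr\Big|\le4\delta'\|g\|_\infty .
$$

Let $\varepsilon\to0$, $Z\to\infty$, and $\delta'\to0$, in that order. It follows that $d_\varepsilon$ is eventually a constant $d$, and

$$
T(ge_r)=-d\int g\,dr. \tag{5.3}
$$

Let $g\ge0$ increase to $(q_\mu)_+$. By (3.1) and (5.2),

$$
\tau(\zeta)|d|\le\pi\int(q_\mu)_+\,d\|T\|\le\pi\int p_\mu\,d\|T\|\le\tilde\lambda(\mathbb R^3). \tag{5.4}
$$

Since the groups separate, $\lambda(\{\zeta\})$ is at least the sum of the masses $\tilde\lambda(\mathbb R^3)$ over all groups with limit $\zeta$.

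*Step 3. The function $m$.* Let $\bar\Gamma_\varepsilon(\zeta)$ be the mean of $\Gamma_\varepsilon(r,L\zeta)$ over $r\in J$. For each $\delta'$, the hypothesis of Lemma 5.2 fails at only boundedly many integer heights. Thus $\bar\Gamma_\varepsilon(\zeta)-n_\varepsilon(\lfloor L\zeta\rfloor)\to0$ in measure on $(-t,t)$.

Let $H_\varepsilon(\zeta)$ be the integral of the energy density over the plane $z=L\zeta$, so that $\lambda_\varepsilon=KH_\varepsilon\,d\zeta$. The function $H_\varepsilon$, and with it $\bar\Gamma_\varepsilon$, is uniformly bounded on at least half of $(-t,t)$. Also, the jumps $d_\varepsilon$ are eventually constant. Along a subsequence, $\bar\Gamma_\varepsilon$ therefore converges almost everywhere to an integer step function $m$. Its jump at $\zeta$ is the sum of the corresponding numbers $d$.

Shrinking $J$ does not change the limit. A diagonal argument with $t\uparrow\zeta_*$ thus defines $m\in\mathcal M$, and (5.4) gives

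$$
\lambda(\{\zeta\})\ge\tau(\zeta)|[m](\zeta)|. \tag{5.5}
$$

*Step 4. The energy of the cross sections.* For almost every $\zeta$ with $\liminf H_\varepsilon(\zeta)<\infty$, take a subsequence attaining this lower limit. The functions $u_\varepsilon(\cdot,L\zeta)$ have a weak limit $u$ in $H^1_{\rm loc}(D_{\mu(\zeta)})$, with $|u|=1$. Their currents converge to $j(u)$ weakly in $L^1_{\rm loc}$, and $j(u)$ is curl free.

If $\zeta\in I$, it follows that $j(u)=m(\zeta)\nabla\theta+\nabla\chi$ for some $\chi$. If $\zeta\notin I$, then $j(u)$ is a gradient. Since $|\nabla_Au|=|j(u)-A|$, lower semicontinuity on compact subsets gives

$$
\liminf H_\varepsilon(\zeta)\ge e(m(\zeta),\mu(\zeta)).
$$

By Fatou's lemma, $\lambda\ge Ke(m,\mu)\,d\zeta$. This bound and (5.5) concern mutually singular measures, so together they prove (i).

*Step 5. Equality at a unit jump.* Under the hypotheses of (ii), some group with limit $\zeta_0$ has $d\ne0$, and equality holds throughout (5.4). In $D_\mu$ we have

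$$
p_\mu-(q_\mu)_+=\min\{p_\mu,(a-1)x^2\}.
$$

As $a>1$, the current $T$ is supported in $\{x=0\}$. The intersection of this plane with $D_\mu\times\mathbb R$ consists of two separated strips, one in $\{y>0\}$ and one in $\{y<0\}$. The restrictions $T_\pm$ of $T$ to these strips therefore have no boundary in $D_\mu\times\mathbb R$.

For $g\in C_c^\infty(J_\mu)$, test $T_\pm$ against $\nabla(g\xi_Z)$ and let $Z\to\infty$. This gives $T_\pm(g'e_r)=0$. Consequently $T_\pm(ge_r)=n_\pm\int g\,dr$ for constants $n_\pm$. By the coarea formula, $n_\pm$ is the signed number of intersections of $T_\pm$ with almost every cylinder of radius in $J_\mu$, so it is an integer.

By (5.3), $n_++n_-=-d\ne0$. Choose $\sigma_0$ with $n_{\sigma_0}\ne0$. Applying the argument for (5.4) to $T_{\sigma_0}$ gives $\tilde\lambda(\{\sigma_0y>0\})\ge\tau(\zeta_0)$, which proves (ii). $\square$

## 6. Trial states with prescribed vortex lines

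A function $m\in\mathcal M$ with compact support in $I$ is a finite sum $m=\sum_ls_l\mathbf 1_{(-\infty,\zeta_l)}$. Here $s_l=\pm1$, and each jump point $\zeta$ occurs $|[m](\zeta)|$ times. Choose arbitrary signs $\sigma_l$, put $z_l=L\zeta_l+l$, and consider the rays

$$
\mathcal R_l=\{x=0,\ \sigma_ly\ge0,\ z=z_l\}.
$$

Fix $r_0>0$ such that $p_{\mu_0}<0$ for $r\le2r_0$.

**PROPOSITION 6.1.** *For every $\delta'>0$ there are functions $u_\varepsilon$, with $fu_\varepsilon\in X$, such that for small $\varepsilon$:*

(i) *$F_\varepsilon(u_\varepsilon)\le(\Phi(m)+\delta')\Lambda$.*

(ii) *The potential term is $O(1)$, and $\|fu_\varepsilon\|_{L^2}^2=\|f\|_{L^2}^2+O(\varepsilon^2L)$.*

(iii) *The energy in $\{\sigma_ly>0,\ |z-z_l|<1\}$ is at least $\tau(\zeta_l)\Lambda-C$. The energy in a half-slab $\{\pm y>0,\ |z-z_0|<1\}$ is at most $C$ if no ray on that side has height within distance $2$ of $z_0$.*

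*Proof.* We first choose a real $\chi\in C_c^\infty(\mathbb R^3)$, a function of $(x,y,\zeta)$, such that

$$
\frac12\iiint(p_{\mu(\zeta)})_+\,|m\nabla\theta+\nabla_{x,y}\chi-A|^2\le\int e(m,\mu)\,d\zeta+\frac{\delta'}{2K}. \tag{6.1}
$$

To do so, divide $[-R_0,R_0]$ into short intervals on which $m$ is constant. On each, take a nearly optimal phase for a value of $\mu$ slightly above the maximum of $\mu(\zeta)$ on that interval. This phase is in $H^1$ on a neighborhood of all the relevant sets $\overline{D_{\mu(\zeta)}}$, and can be approximated there by a smooth function. Since $e(\nu,\cdot)$ is monotone, the resulting upper sums converge to the integral. Mollifying in $\zeta$ gives (6.1).

Next let

$$
P_l=x+i\sigma_l\min\{\sigma_ly,\ z_l-z\}.
$$

The zero set of $P_l$ consists of $\mathcal R_l$ and the part of the $z$-axis below $z_l$, and $|P_l|$ is comparable to the distance from this set. Within $B_{2R_0}$, we have $P_l=x+iy$ for $z\le z_l-2R_0$. We have $P_l=x-i\sigma_l(z-z_l)$ for $z\ge z_l+2R_0$, and also near $\mathcal R_l\cap\{r\ge r_0\}$.

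Let $v_l=P_l/\max\{|P_l|,\varepsilon\}$ if $s_l=1$, and let $v_l$ be the complex conjugate of this function if $s_l=-1$. Set

$$
u_\varepsilon=\xi\,e^{i\chi(x,y,z/L)}\prod_lv_l,
$$

where $\xi$ is a cutoff with bounded gradient, equal to one on $B_{R_0}$ and supported in $B_{2R_0}$. We estimate the energy in three regions.

Where $r<r_0$, and outside $B_{R_0}$, Lemma 2.2 gives $f^2\le9\varepsilon$. Since $\int|\nabla_Au_\varepsilon|^2\le C\Lambda^2$, the kinetic energy there is $o(1)$.

In a thin tube of fixed radius around $\mathcal R_l\cap B_{R_0}\cap\{r\ge r_0\}$, let $d$ be the distance to the ray. For $d>\varepsilon$,

$$
|\nabla_Au_\varepsilon|^2=d^{-2}+O(d^{-1}),\qquad f^2=q_{\mu(\zeta_l)}(|y|)_++O(d+\sqrt\varepsilon+L^{-1}).
$$

The core $d\le\varepsilon$ contributes $O(1)$. The kinetic energy in the tube is thus $\tau(\zeta_l)\Lambda+O(1)$.

In the rest of $B_{R_0}$, we have $|u_\varepsilon|=1$ and

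$$
\big|j(u_\varepsilon)-m(z/L)\nabla\theta-\nabla_{x,y}\chi\big|\le\frac CL+\sum_l\frac C{1+|z-z_l|}.
$$

The energy density there is bounded. Its integral is $L$ times the left side of (6.1), up to $O(\log L)$.

Finally, $|u_\varepsilon|\le1$, and inside $B_{R_0}$ equality fails only within distance $C\varepsilon$ of the rays and the axis. Together with Lemma 2.2(i) and (ii), this proves (ii). Assertions (i) and (iii) follow from the three estimates above. $\square$

## 7. Exponentially many local minimizers

Propositions 5.3 and 6.1, together with (4.1), give

$$
\Lambda^{-1}\min F_\varepsilon\to\Phi_*. \tag{7.1}
$$

Call a sequence *optimal* if $\Lambda^{-1}F_\varepsilon(u_\varepsilon)\to\Phi_*$. For such a sequence, Proposition 5.3 gives $\Phi_*\ge\lambda(\mathbb R)\ge\Phi(m)\ge\Phi_*$. Hence

$$
m\text{ minimizes }\Phi\qquad\text{and}\qquad\lambda=\Phi_m. \tag{7.2}
$$

In particular, $\Phi$ has a minimizer.

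The lower bound also holds with half the potential term, so that term is $o(\Lambda)$ along any optimal sequence. Apply this to $\psi_\varepsilon/f$. The Cauchy–Schwarz inequality on $B_{R_0}$ and Lemma 2.2(ii) give

$$
\big|M-\|f\|_{L^2}^2\big|\le CL^{1/2}\big\||\psi_\varepsilon|^2-f^2\big\|_{L^2}+C\varepsilon^2L=o(\varepsilon\Lambda). \tag{7.3}
$$

By Lemma 2.2, both $\|f\|_{L^2}^2$ and $M$ are comparable to $\Lambda$.

We detect the side of the vortex line in the window $W_j$ by

$$
Q_j^\pm(u)=\Lambda^{-1}\max_{z_0/L\in W_j}F_\varepsilon\big(u;\{\pm y>0,\ |z-z_0|<1\}\big),\qquad Q_j=Q_j^+-Q_j^-.
$$

These quantities are continuous functions of $fu\in X$ and are unchanged by a constant phase.

**LEMMA 7.1.** *There is $\beta>0$ such that, for all small $\varepsilon$, the bound $F_\varepsilon(u)\le(\Phi_*+\beta)\Lambda$ implies $Q_j(u)\ne0$ for all $1\le|j|\le k$.*

*Proof.* Otherwise there is an optimal sequence with $Q_j(u_\varepsilon)=0$ for some fixed $j$. By (7.2) and Lemma 4.1, $\lambda$ has exactly one atom $\zeta_0$ in $W_j$. It lies in the interior and has mass $\tau(\zeta_0)$. Let $\sigma_0$ be given by Proposition 5.3(ii). Covering a fixed interval $|z-z_\varepsilon|<Z$ by finitely many intervals of length two shows that $\liminf Q_j^{\sigma_0}(u_\varepsilon)=:c_0>0$.

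Since $Q_j=0$, there are also half-slabs on the side $-\sigma_0$ with energy at least $(c_0-o(1))\Lambda$. Along a subsequence, their heights divided by $L$ converge to some $\zeta'\in W_j$. Then $\lambda(\{\zeta'\})\ge c_0$, which forces $\zeta'=\zeta_0$. The two sides are disjoint, so Proposition 5.3(ii) now gives $\lambda(\{\zeta_0\})\ge\tau(\zeta_0)+c_0$. This is a contradiction. $\square$

*Proof of Theorem 2.1.* Let

$$
S=\{\psi\in X:\ \|\psi\|_{L^2}^2=M,\ F_\varepsilon(\psi/f)<(\Phi_*+\beta)\Lambda\}.
$$

For $\sigma=(\sigma_j)_{1\le|j|\le k}$, let $S_\sigma$ be the subset on which $\sigma_jQ_j(\psi/f)>0$ for all $j$. By Lemma 7.1, these $4^k$ sets partition $S$, and each is open and closed in $S$.

*Each $S_\sigma$ is nonempty.* Put $\delta'=\delta\beta/8$. By (4.1), we can truncate a minimizer of $\Phi$ outside a neighborhood of $[-t_k,t_k]$ to obtain a compactly supported $m$ with $\Phi(m)\le\Phi_*+\delta'$. It has a single unit jump in each window. Apply Proposition 6.1, assigning the side $\sigma_j$ to the jump in $W_j$. Then

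$$
F_\varepsilon(u_\varepsilon)\le(\Phi_*+2\delta')\Lambda,\qquad\liminf\sigma_jQ_j(u_\varepsilon)>0\quad\text{for all }j.
$$

By Proposition 6.1(ii) and (7.3), the function $tfu_\varepsilon$ has mass $M$ for some $t>0$ with $t^2=1+o(\varepsilon)$. The kinetic term is multiplied by $t^2$. The potential term of $tu_\varepsilon$ is at most

$$
C+C(1-t^2)^2\varepsilon^{-2}L=o(\Lambda).
$$

The energy density therefore changes by $o(\Lambda)$ in $L^1$. For small $\varepsilon$, we conclude that $tfu_\varepsilon\in S_\sigma$ and

$$
\inf_{\psi\in S_\sigma}F_\varepsilon(\psi/f)\le(\Phi_*+3\delta')\Lambda. \tag{7.4}
$$

*The infimum is attained.* Fix $\varepsilon$. A minimizing sequence $\psi_n\in S_\sigma$ has a subsequence converging weakly in $X$, and strongly in $L^2\cap L^4$, to some $\psi$ of mass $M$. The functional $G_\varepsilon$ is the sum of the nonnegative quadratic form

$$
\int\tfrac12|\nabla_A\psi|^2+\frac{(\rho_\varepsilon)_-|\psi|^2}{2\varepsilon^2}
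$$

and a functional that is continuous on $L^2\cap L^4$. Thus $G_\varepsilon(\psi)\le\inf_{S_\sigma}G_\varepsilon$.

Join $\psi_n$ to $\psi$ by a segment, and normalize each of its points to mass $M$. By convexity of the quadratic form, $G_\varepsilon\le\inf_{S_\sigma}G_\varepsilon+o(1)$ along this path. For large $n$ the path lies in $S$, and so $\psi\in S_\sigma$. Since $S_\sigma$ is open in the sphere, $\psi$ is a local minimizer. Let $\phi_\sigma$ be its rescaling. The sets $S_\sigma$ are disjoint and phase invariant, which proves (i).

*Energies and barriers.* Put $\Delta=\beta\Lambda/(2\ell^2M)$. By (7.1), $|\min F_\varepsilon-\Phi_*\Lambda|\le\delta'\Lambda$ for small $\varepsilon$. Then (2.2) and (7.4) give

$$
E(\phi_\sigma)-E_g\le\frac{4\delta'\Lambda}{\ell^2M}=\delta\Delta .
$$

Since $\min G_\varepsilon\le0$ and $\mu_0<0$, (2.2) also gives $|E_g|\ge|\mu_0|/(2\varepsilon^2\ell^2)$. Hence $\Delta\le C\varepsilon^2|E_g|$, and (ii) follows for small $\varepsilon$. A path between different sets $S_\sigma$ must leave $S$. At such a point $F_\varepsilon-\min F_\varepsilon\ge(\beta-\delta')\Lambda\ge\beta\Lambda/2$, which proves (iii).

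*Ground states.* Every ground state lies in $S$ after rescaling. By Lemma 2.2(iii), it satisfies $Q_j=Q_{-j}$ for all $j$. Only the $2^k$ sets $S_\sigma$ with $\sigma_j=\sigma_{-j}$ for all $j$ can therefore contain a ground state. The barrier estimate now gives (iv). $\square$

**COROLLARY 7.2.** *Fix the parameters constructed in Theorem 2.1. Let $X_1\subset X_2\subset\cdots$ be finite-dimensional complex subspaces with dense union in $X$. For all large $n$, the restriction of $E$ to the unit sphere of $X_n$ has at least $4^k$ local minimizers that are distinct modulo phase.*

*Proof.* Identify the sets $S_\sigma$ with their rescalings. They are open and nonempty, so each meets $X_n$ for large $n$. The points of $S_\sigma\cap X_n$ whose energy is at most that of a given one form a compact set. A minimizer over this set is a local minimizer on the sphere of $X_n$. $\square$

*Remark.* An algorithm whose successive iterates are joined by paths of nonincreasing energy cannot leave $S_\sigma$. For all but a fraction $2^{-k}$ of these sets it cannot converge to a ground state, whatever preconditioner it uses. Each $\phi_\sigma$ satisfies the first- and second-order necessary conditions for optimality, so testing those conditions does not reveal the failure.

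## 8. Conclusions

In a three-dimensional anisotropic harmonic plus quartic trap with $\alpha>1$, and for anisotropies outside a discrete set, the rotating Gross–Pitaevskii energy can have a number of local minimizers that is exponential in $\Omega R^2$. They lie much closer to the ground state energy than the barriers that separate them, and they persist under sufficiently fine conforming discretizations. Sensitivity of the kind reported in [18] can therefore come from the continuous model.

The regime (2.1) has $\eta\to\infty$ and $\kappa,\gamma_z,\Omega\to0$ with $\Omega R^2$ fixed, and we give no explicit bound on how large $\eta$ must be. The theorem does not cover the particular parameter values tested in [18]. It also leaves open the two-dimensional, axisymmetric, and purely harmonic cases, and whether $\mathcal A$ is empty.

## Appendix A. Proofs of Lemmas 2.2 and 5.2

*Proof of Lemma 2.2.* (i) Consider a ball of radius $t=\sqrt\varepsilon$, and let $s$ denote the distance from its center. Suppose first that $\rho_\varepsilon\le b^2$ on the ball, with $b\ge0$. Put $v=3\varepsilon t/(t^2-s^2)$ and $w=b+v$. Direct differentiation gives

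$$
\varepsilon^2\Delta w\le\tfrac89v^3\le(w^2-b^2)w .
$$

The quotient $f/w$ has an interior maximum. At that point $\Delta f/f\le\Delta w/w$, so (2.3) gives $f^2-\rho_\varepsilon\le w^2-b^2$. Hence the maximum is at most one, and $f\le b+3\sqrt\varepsilon$ at the center.

Suppose next that $\rho_\varepsilon\ge b^2>\pi^2\varepsilon$ on the ball, and put

$$
w=(b^2-\pi^2\varepsilon)^{1/2}\,\frac{\sin(\pi s/t)}{\pi s/t}.
$$

At the interior maximum of $w/f$ we have $-\pi^2\varepsilon=\varepsilon^2\Delta w/w\le f^2-b^2$. Hence this maximum is at most one, and $f^2\ge b^2-\pi^2\varepsilon$ at the center. For centers in $B_{2R_0}$, the values of $\rho_\varepsilon$ on the ball differ from the value of $\rho$ at the center by $O(\sqrt\varepsilon)$. This proves (i).

(ii) Write $\psi=\psi_\varepsilon$. From $G_\varepsilon(\psi)\le0$ we obtain $\|\psi\|_{L^4}^2\le2\|(\rho_\varepsilon)_+\|_{L^2}$, and thus $\int_{B_{R_0}}|\psi|^2\le CL$. Let $\xi$ vanish on $B_{R_0-1}$, equal one outside $B_{R_0}$, and have bounded gradient. Testing the Euler–Lagrange equation with $\xi^2\psi$ gives

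$$
\varepsilon^2\int|\nabla_A(\xi\psi)|^2+\int\xi^2(|\psi|^2-\rho_\varepsilon)|\psi|^2=\varepsilon^2\int|\nabla\xi|^2|\psi|^2\le C\varepsilon^2L.
$$

Since $-\rho_\varepsilon\ge1$ on the support of $\xi$, the bound follows. The same argument applies to $f$.

(iii) We use a reflection argument as in [15]. If $\psi$ minimizes $G_\varepsilon$, let $\psi^\pm(x,y,z)=\psi(x,y,\pm|z|)$. Then $G_\varepsilon(\psi^+)+G_\varepsilon(\psi^-)=2G_\varepsilon(\psi)$, so $\psi^+$ is also a minimizer. Both $\psi$ and $\psi^+$ are smooth solutions of the same equation. Their difference $w$ vanishes for $z>0$ and locally satisfies $|\Delta w|\le C_\varepsilon(|w|+|\nabla w|)$. By unique continuation [5], a solution of such an inequality that vanishes on an open set vanishes identically. The proof for $f$ is the same. $\square$

*Proof of Lemma 5.2.* Suppose the lemma fails. After translation in $z$, there is a sequence $\varepsilon\to0$ with

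$$
GL_\varepsilon\big(u_\varepsilon;\{r\in J'',\ |z|<3\}\big)=o(\Lambda)
$$

for which $\Gamma_\varepsilon$ has distance greater than $\delta'$ from every integer in $L^1(P)$, where $P=J'\times(-2,2)$. By Theorem 5.1, $\operatorname{curl}j(u_\varepsilon)\to0$ in the norm dual to $C_c^{0,1/2}$.

By Bogovskii's theorem [9, section III.3], every mean-zero $g\in L^4(P)$ is the divergence of a field $\varphi\in W_0^{1,4}(P)$ with $\|\varphi\|_{W^{1,4}}\le C\|g\|_{L^4}$. In two dimensions, $W_0^{1,4}$ embeds in $C^{0,1/2}$. Identity (5.1) extends to such $\varphi$ by density, since $\Gamma_\varepsilon\in L^{3/2}(P)$. Taking the supremum over mean-zero $g$ with $|g|\le1$, we find

$$
\|\Gamma_\varepsilon-c_\varepsilon\|_{L^1(P)}\to0,
$$

where $c_\varepsilon$ is the mean of $\Gamma_\varepsilon$ over $P$.

Outside a set of $(r,z)$ of measure $o(1)$, the integral of the Ginzburg–Landau density over the corresponding circle is at most $\Lambda^2$. On such a circle, $v=1-|u_\varepsilon|$ satisfies $\|v\|_{L^2}\le C\varepsilon\Lambda$ and $\|v'\|_{L^2}\le C\Lambda$. Therefore

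$$
\|v\|_\infty^2\le C\|v\|_{L^2}^2+2\|v\|_{L^2}\|v'\|_{L^2}\le C\varepsilon\Lambda^2 .
$$

Thus $u_\varepsilon$ does not vanish on the circle, and $\Gamma_\varepsilon$ differs from its winding number by at most $C\sqrt\varepsilon\,\Lambda^2$. It follows that $\operatorname{dist}(c_\varepsilon,\mathbb Z)\to0$, a contradiction. $\square$

## REFERENCES

[1] A. Aftalion, S. Alama, and L. Bronsard, *Giant vortex and the breakdown of strong pinning in a rotating Bose–Einstein condensate*, Arch. Ration. Mech. Anal., 178 (2005), pp. 247–286.

[2] S. Alama, L. Bronsard, and J. A. Montero, *Vortices for a rotating toroidal Bose–Einstein condensate*, Arch. Ration. Mech. Anal., 187 (2008), pp. 481–522.

[3] G. Alberti, S. Baldo, and G. Orlandi, *Variational convergence for functionals of Ginzburg–Landau type*, Indiana Univ. Math. J., 54 (2005), pp. 1411–1472.

[4] X. Antoine, A. Levitt, and Q. Tang, *Efficient spectral computation of the stationary states of rotating Bose–Einstein condensates by preconditioned nonlinear conjugate gradient methods*, J. Comput. Phys., 343 (2017), pp. 92–109.

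[5] N. Aronszajn, *A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order*, J. Math. Pures Appl., 36 (1957), pp. 235–249.

[6] L. J. Campbell and R. M. Ziff, *Vortex patterns and energies in a rotating superfluid*, Phys. Rev. B, 20 (1979), pp. 1886–1902.

[7] A. Contreras and R. L. Jerrard, *Local minimizers with unbounded vorticity for the 2D Ginzburg–Landau functional*, Comm. Pure Appl. Math., 75 (2022), pp. 1997–2032.

[8] Z. Feng, P. Henning, and Q. Tang, *Structure and Symmetry of the Gross–Pitaevskii Ground-State Manifold*, preprint, arXiv:2603.28174, 2026.

[9] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, New York, 2011.

[10] E. Goldobin, D. Koelle, and R. Kleiner, *Semifluxons in long Josephson 0-π-junctions*, Phys. Rev. B, 66 (2002), 100508.

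[11] R. L. Jerrard, *Local minimizers with vortex filaments for a Gross–Pitaevsky functional*, ESAIM Control Optim. Calc. Var., 13 (2007), pp. 35–71.

[12] R. L. Jerrard and H. M. Soner, *The Jacobian and the Ginzburg–Landau energy*, Calc. Var. Partial Differential Equations, 14 (2002), pp. 151–191.

[13] R. V. Kohn and P. Sternberg, *Local minimisers and singular perturbations*, Proc. Roy. Soc. Edinburgh Sect. A, 111 (1989), pp. 69–84.

[14] L. Lassoued and P. Mironescu, *Ginzburg–Landau type energy with discontinuous constraint*, J. Anal. Math., 77 (1999), pp. 1–26.

[15] O. Lopes, *Radial symmetry of minimizers for some translation and rotation invariant functionals*, J. Differential Equations, 124 (1996), pp. 378–388.

[16] J. A. Montero, P. Sternberg, and W. P. Ziemer, *Local minimizers with vortices in the Ginzburg–Landau system in three dimensions*, Comm. Pure Appl. Math., 57 (2004), pp. 99–125.

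[17] S. Serfaty, *On a model of rotating superfluids*, ESAIM Control Optim. Calc. Var., 6 (2001), pp. 201–238.

[18] T. Zhang and F. Xue, *A new preconditioned nonlinear conjugate gradient method in real arithmetic for computing the ground states of rotational Bose–Einstein condensate*, SIAM J. Sci. Comput., 46 (2024), https://doi.org/10.1137/23M1590317.
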